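# Surplus Eigenfactors in Long-History PCA: The Volatility Ratio in a Gaussian Model with Mean-Reverting Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long-History PCA (LH-PCA) forecasts portfolio risk from $K$ eigenfactors of a multi-year window of returns, and overestimating $K$ has been described as an advantage. We determine what the surplus eigenfactors are worth when loadings drift. The model is Gaussian, with Ornstein–Uhlenbeck loadings, regime-dependent factor volatilities and a common idiosyncratic variance. The calendar window is fixed, $N/T\to\gamma\in(0,\infty)$, and residual variances are pooled. For $K\to\infty$ with $K=o(N)$, the ratio of actual to predicted variance of the minimum variance portfolio is asymptotic to $1+\mathcal E J_\gamma(K/K_*)^2$. Here $J_\gamma$ is explicit, $K_*$ is of order $\sqrt N$, and $\mathcal E\in(0,1)$ is the elasticity of portfolio concentration with respect to window length. In this range the ratio is bounded only when $K$ is at least of order $\sqrt N$, even with one true factor, and it is asymptotically never below $1+\mathcal E(\gamma+1/2)$. The Bai–Ng count obeys a Weyl law and falls short of $K_*$ by a factor of order $\sqrt{\ln N}$, so under this rule the ratio grows like $\ln N$.

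**Keywords**— Factor Model, Long-History PCA, Number of Factors, Second Order Risk, Time-Varying Loadings

## 1 Introduction

A risk model that is handed to an optimizer tends to understate the risk of the portfolio that comes back. Anderson, Kim and Ryu (2025), henceforth AKR, measure this second-order risk by the volatility ratio (VR): the actual volatility of the estimated global minimum variance portfolio (GMVP) divided by its predicted volatility. They propose running PCA on about six years of daily returns, prove consistency in an averaged Frobenius norm, and report smaller ratios than one-year PCA achieves. They select the number $K$ of eigenfactors by the criterion of Bai and Ng (2002), and argue that its tendency to overshoot helps.

This argument raises a question. In a static model, an eigenfactor beyond the true number $r$ is noise. In AKR's simulations, however, loadings follow Ornstein–Uhlenbeck processes, so that a single factor sweeps out many directions during a long window. How many eigenfactors are needed to hedge it, and how much second-order risk remains afterwards? The consistency theorem does not say, since it takes $K=r$ and averages the error over all matrix entries.

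This paper answers the question in a Gaussian version of that design, with a fixed calendar window, $N/T\to\gamma$, a common idiosyncratic variance and a pooled estimate of it. For $K\to\infty$ with $K=o(N)$, we prove
$$
\mathrm{VR}^2=1+(1+o_p(1))\,\mathcal E\,J_\gamma(K/K_*)^2 .
$$
The function $J_\gamma$ depends only on $\gamma$. The loading dynamics of all factors enter through two numbers, an elasticity $\mathcal E$ and a critical count $K_*\asymp\sqrt N$. The path of factor volatility affects only $K_*$.

Three conclusions follow. First, surplus eigenfactors are valuable: while $K\ll\sqrt N$, doubling $K$ halves the actual volatility and leaves the forecast unchanged. Second, the gains stop at $K=\gamma^{-1/4}K_*$, and a floor above one remains even when $K$ is a fixed fraction of $\min\{N,T\}$. Third, the Bai–Ng rule overshoots $r$ by an unbounded amount and yet selects too few eigenfactors. Its $\mathrm{VR}^2$ is asymptotic to $4\mathcal E/\pi^2$ times its own logarithmic threshold. This last formula also holds with stock-specific residual variances and exponential weighting, provided the half-life is a fixed fraction of the window.

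The results are asymptotic and we report no simulations. They do not cover bounded $K$, narrow factors, or unequal true idiosyncratic variances.

## 2 Related literature

The realized risk of estimated portfolios is well understood for a constant covariance matrix. For the sample covariance matrix and Gaussian returns, $\mathrm{VR}^2\to(1-\gamma)^{-2}$ (Pafka and Kondor, 2003; Shepard, 2009; El Karoui, 2013). Rubio et al. (2012) and Bun et al. (2017) treat shrinkage estimators, and Ding et al. (2021) and Chang et al. (2026) treat static factor models. Goldberg et al. (2022) and Gurdogan and Shkolnik (2024) correct the dispersion bias of PCA for fixed $T$, constant loadings and a known number of factors. Ding and Zheng (2022) allow BEKK dynamics and target the unconditional covariance matrix. We evaluate risk under the covariance matrix of the following day, and obtain the exact term that drifting loadings add to the static formulas.

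A second strand studies overestimated factor models (Onatski, 2015; Barigozzi and Cho, 2020; Liao et al., 2026). Loadings are constant there, and the issue is how much harm the extra components do. Unstable loadings are known to inflate estimated factor counts (Breitung and Eickmeier, 2011; Bates et al., 2013), and Onatski and Wang (2021) describe the spurious factors of integrated data. We are not aware of an earlier formula for the Bai–Ng count under diffusing loadings, or for portfolio risk as a function of the number of surplus components.

Several tools are borrowed. The outlier location and overlap in (A.11) are those of Baik and Silverstein (2006) and Paul (2007); we use them for a growing number of spikes. Lemma 11 adapts Weyl's eigenvalue count for a vibrating string and the steady-state error of the Kalman–Bucy filter. The search for a square-root law at the edge of the window was suggested by the $\sqrt\epsilon$ law of radiative transfer (Frisch and Frisch, 1975).

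## 3 Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\sigma^2(\omega,\mathbf C)=\omega^\top\mathbf C\omega$. The relation $a\sim b$ means that $a/b\to1$, in probability if either side is random.

### 3.1 Preliminaries

Let $\mathbf X=(X_1,\dots,X_T)^\top\in\mathbb R^{T\times N}$ hold the returns. Let $S=\mathbf X^\top\mathbf X/T$ have eigenvalues $\ell_1\ge\dots\ge\ell_N$, and let $P$ project on its top $K$ eigenvectors. The LH-PCA estimator with pooled residual variance is
$$
\hat\Sigma_K=PSP+\hat\nu^2\mathbf I_N,\qquad \hat\nu^2=\frac1N\sum_{k>K}\ell_k. \tag{1}
$$
If $\Sigma$ is the covariance matrix on day $T+1$ and $\hat\Sigma$ is any estimator, then
$$
\hat\omega=\frac{\hat\Sigma^{-1}\mathbf 1}{\mathbf 1^\top\hat\Sigma^{-1}\mathbf 1},\qquad \mathrm{VR}^2=\frac{\sigma^2(\hat\omega,\Sigma)}{\sigma^2(\hat\omega,\hat\Sigma)}.
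$$

**Definition 1** (Regular counts)**.** *A count $K$ is regular if it is a function of $\mathbf X\mathbf X^\top$ and $K\sim k_N$ for a deterministic sequence $k_N\to\infty$.*

Every deterministic diverging count is regular. Theorem 7 shows that the Bai–Ng count is regular too.

### 3.2 The Bias Mechanism under Drift

The following description is only a guide to the proofs. The GMVP favors stocks whose loadings were low during the window. PCA hedges the $K$ smoothest components of the loading path, and these approximate the path well in the interior of the window. Near the two ends, mean reversion pulls the portfolio's exposure back in a systematic direction. This boundary effect adds almost nothing to in-sample variance. The forecast, however, is made exactly at the boundary.

## 4 A Dynamic Factor Model with Mean-Reverting Loadings

### 4.1 Econometric Framework and Assumptions

**Assumption 2.** *Returns satisfy $X_t=\Lambda_tF_t+e_t$ with $r$ factors. The $T$ observations are equally spaced over $L$ years, and $N,T\to\infty$ with $N/T\to\gamma\in(0,\infty)$. All other parameters are fixed, and the random objects below are mutually independent.*

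*A. (Loadings) $\Lambda_t=\Lambda_0+\xi_t$. The rows of $\Lambda_0$ are i.i.d. $\mathcal N(b,\Omega)$, with $b\ne0$ and $\Omega$ positive semidefinite. Entry $(i,j)$ of $\xi_t$ is a centered stationary Ornstein–Uhlenbeck process with speed $\kappa_j>0$ and diffusion coefficient $d_j>0$, sampled at time $tL/T$. These processes are independent across $(i,j)$.*

*B. (Factor returns) The $F_t$ are independent $\mathcal N(0,\mu(t/T)^2)$. The matrix $\mu(u)=\mathrm{diag}(\mu_1(u),\dots,\mu_r(u))$ is positive definite and is constant on each of finitely many intervals of positive length that partition $[0,1]$.*

*C. (Idiosyncratic returns) The $e_{it}$ are i.i.d. $\mathcal N(0,\nu^2)$ with $\nu>0$.*

*The covariance matrix on the forecast day is $\Sigma=\Lambda_{T+1}\mu(1)^2\Lambda_{T+1}^\top+\nu^2\mathbf I_N$.*

Part B describes a regime-switching model given its regime path. Because $L$ is fixed, the drift does not average out as $T$ grows. The last envelope condition of AKR's Assumption 6 therefore fails, and our results do not contradict their consistency theorem.

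Define
$$
V(L)=\mathrm{diag}\Big(\frac{d_j^2}{\kappa_j(2+\kappa_jL)}\Big),\qquad H(L)=1+b^\top(\Omega+V(L))^{-1}b,\qquad \mathcal E=\frac{L\,H'(L)}{H(L)}, \tag{2}
$$
$$
W=\sqrt L\sum_{j=1}^r d_j\int_0^1\mu_j(u)\,du,\qquad K_*=\frac{W\sqrt N}{\pi\nu}. \tag{3}
$$
The matrix $V(L)$ is the error covariance of the best unbiased estimate of a stock's baseline loadings from its exact loading path. Under Theorem 5 below, $H=H(L)$ is the limit of $N|\hat\omega|^2$. Hence $\mathcal E$ is the elasticity of portfolio concentration with respect to window length. Since $0<-LV'(L)<V(L)$, we have $0<\mathcal E<1$.

### 4.2 Second-Order Risk of Spectral Estimators

Let $\mathsf M$ be the Marčenko–Pastur law with ratio $\gamma$, and let $m(z)=\int(\ell-z)^{-1}d\mathsf M(\ell)$. Section A.3 constructs the positive measure $\mathsf D$ on $[0,\infty)$ that satisfies
$$
\int\frac{d\mathsf D(\ell)}{\ell+t}=\sqrt{m(-t)\,\big(1+\gamma\,m(-t)\big)}\qquad(t>0). \tag{4}
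$$
A *filter* is a function with $0\le f(\ell)\le C/(1+\ell)$ on $[0,\infty)$ for some $C$, continuous except possibly at one point of $(0,\infty)$.

**Theorem 3** (Spectral estimators)**.** *Under Assumption 2, let $\hat\Sigma^{-1}=\nu^{-2}f(S/\nu^2)$ for a strictly positive filter $f$. Then*
$$
\mathrm{VR}^2\xrightarrow{p}\frac{\int f^2\,d\mathsf M+\mathcal E\big(\int f\,d\mathsf D\big)^2}{\int f\,d\mathsf M}. \tag{5}
$$

**Corollary 4** (Sample covariance matrix)**.** *Under Assumption 2 with $\gamma<1$ and $\hat\Sigma=S$,*
$$
\mathrm{VR}^2\xrightarrow{p}\frac1{(1-\gamma)^2}+\frac{\mathcal E}{1-\gamma}.
$$

*Proofs.* See Section A.5. □

The first term is the classical one, and the second is the price of drift. An informal calculation shows why an elasticity appears. The minimized in-sample sum of squared returns is about $\nu^2H(L)(T-N)/N$. By the recursive-residual identity (Brown et al., 1975), one more day raises it by about $1-\gamma$ times that day's squared out-of-sample return. The extra day increases both $T$ and $L$, and the change in $L$ produces the second term.

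### 4.3 The Value of Surplus Eigenfactors

For $x\in(0,\infty]$, put $x_*=\min\{x,\gamma^{-1/4}\}$ and
$$
J_\gamma(x)=\frac2\pi\left[\frac1{x_*}+\int_0^{x_*}\frac{1+\gamma(1+u^2)^2}{1+(2+\gamma)u^2+\gamma u^4}\,du\right]. \tag{6}
$$
This function behaves like $2/(\pi x)$ near zero, decreases strictly up to $\gamma^{-1/4}$, and is constant afterwards.

**Theorem 5** (Volatility ratio of LH-PCA)**.** *Under Assumption 2, let $K$ be regular with $k_N=o(N)$. Then the estimator (1) satisfies*
$$
\sigma^2(\hat\omega,\hat\Sigma_K)\sim\frac{\nu^2H}{N},\qquad \mathrm{VR}^2-1\sim\mathcal E\,J_\gamma(K/K_*)^2. \tag{7}
$$

*Proof.* See Section A.5. □

To first order, the forecast does not depend on $K$. The actual variance does: for $k_N=o(\sqrt N)$ it is asymptotic to $4\mathcal EHW^2/(\pi^4K^2)$. It reaches the order $1/N$ of the forecast only when $K$ is of order $\sqrt N$. Beyond $\gamma^{-1/4}K_*$, the remaining components of the loading path lie below the detection threshold of PCA. For example, when $\gamma=1$ the smallest limit of $\mathrm{VR}^2$ in (7) is
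$$
1+\mathcal E\,\tfrac4{\pi^2}\big(2+\arctan\tfrac12\big)^2\approx1+2.46\,\mathcal E .
$$
Taking $K$ proportional to $N$ does not remove the bias either.

**Theorem 6** (A floor for the volatility ratio)**.** *Under Assumption 2, let $K$ be regular with $\limsup k_N/\min\{N,T\}<1$. For every $\delta>0$, the estimator (1) satisfies*
$$
\mathrm{VR}^2\ \ge\ 1+\mathcal E\big(\gamma+\tfrac12\big)-\delta
$$
*with probability tending to one. The coefficient is sharp at both extremes: $J_\gamma(\infty)^2/(\gamma+\frac12)\to1$ as $\gamma\to0$ and as $\gamma\to\infty$.*

*Proof.* See Section A.5. □

Thus the limiting bias stays away from zero however small $\gamma$ is. Sampling the same years more finely cannot eliminate it.

### 4.4 Tuning Parameters

Put $\mathcal L=(1+N/T)\ln\big(NT/(N+T)\big)$. The $PC_{p1}$ count used by AKR is
$$
\hat K=\operatorname*{argmin}_{0\le k\le\sqrt N}\ \Big\{\frac1N\sum_{i>k}\ell_i+k\,\tilde\nu^2\,\frac{\mathcal L}{N}\Big\}.
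$$
Here $\tilde\nu^2$ is any function of $\mathbf X\mathbf X^\top$ that is consistent for $\nu^2$, such as $N^{-1}\sum_{i>\sqrt N}\ell_i$.

**Theorem 7** (The Bai–Ng count and its volatility ratio)**.** *Under Assumption 2,*
$$
\hat K\sim\frac{K_*}{\sqrt{\mathcal L}},
$$
*and the estimator (1) with $K=\hat K$ satisfies*
$$
\mathrm{VR}^2\sim\frac{4\mathcal E}{\pi^2}\Big(1+\frac NT\Big)\ln\frac{NT}{N+T}. \tag{8}
$$

*Proof.* See Section A.5. □

Neither $\nu$ nor the factor volatilities appear in (8). The count itself is proportional to a weighted average of factor volatilities over the window. AKR observe that $\hat K$ rises in recessions and interpret this as a sign of transient factors. Theorem 7 offers a second explanation: if factor volatility rises while $\nu$ does not, the count rises although no new factor has appeared.

**Remark 8** (Longer windows need more eigenfactors)**.** *For $r=1$, writing $\tau=2+\kappa L$,*
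$$
\mathcal E=\frac{b^2d^2L}{(\Omega\tau+d^2/\kappa)\big((\Omega+b^2)\tau+d^2/\kappa\big)}.
$$
*As $L\to\infty$, this tends to zero if $\Omega>0$ and to one if $\Omega=0$. In both cases $L\mathcal E$ is increasing. If $\mu$ is constant and $k_N=o(\sqrt N)$, the leading term of $\mathrm{VR}^2$ is proportional to $L\mathcal E/K^2$. Lengthening the window at the same such $K$ therefore increases the bias due to drift.*

With AKR's simulation parameters for the broad factors, $K_*$ is only about 2. Our limits should not be read as a numerical account of their tables, which also reflect 27 narrow factors.

### 4.5 Robustness Checks

AKR also estimate one residual variance per stock and apply a responsive covariance adjustment. For weights $w_t$ summing to one, let $S_w=\sum_tw_tX_tX_t^\top$ and
$$
\hat\Sigma_K^w=PS_wP+\mathrm{Diag}\big((\mathbf I_N-P)S_w(\mathbf I_N-P)\big),
$$
where $\mathrm{Diag}$ sets the off-diagonal entries to zero.

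**Proposition 9** (Diagonal residuals and responsive weights)**.** *Under Assumption 2, let the weights be deterministic with $1/C\le Tw_t\le C$ for a constant $C$. Let $K$ be regular with $(\ln N)^2\ll k_N\ll\sqrt N$. Then (7) holds for $\hat\Sigma^w_K$. In particular, (8) holds for $\hat\Sigma^w_{\hat K}$.*

*Proof.* See Section A.5. □

The condition on the weights allows equal weights, and exponential weights whose half-life is a fixed fraction of $T$.

## 5 Conclusion

In the Gaussian model studied here, the surplus eigenfactors of LH-PCA hedge the movement of the true loadings. About $\sqrt N$ of them are useful, and the Bai–Ng rule stops short of that number. The bias that survives is governed by one elasticity, and no count covered by Theorem 6 removes it. Extending the formulas to narrow factors, unequal idiosyncratic variances and much shorter half-lives remains open.

# Electronic Companion

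## A Proofs

After rescaling returns, we take $\nu=1$. Constants $C$ may change from line to line, and $c_j=d_j\sqrt L$. We use two published facts.

**(F1)** Let $Y$ be an $N\times n$ standard Gaussian matrix with $N/n\to\gamma$. The empirical spectral distribution of $YY^\top/n$ converges in probability to $\mathsf M$, and $1/m=-z+1/(1+\gamma m)$ (Marčenko and Pastur, 1967). The largest eigenvalue converges to $\ell_+=(1+\sqrt\gamma)^2$ (Geman, 1980). If $\gamma<1$, the smallest converges to $\ell_-=(1-\sqrt\gamma)^2$ (Silverstein, 1985).

**(F2)** For a standard Gaussian vector $y$, a fixed matrix $A$ and an absolute constant $c>0$,
$$
\mathbb P(|y^\top Ay-\operatorname{tr}A|>t)\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\}\big)
$$
(Rudelson and Vershynin, 2013). By a net argument, $\|Y^\top AY-(\operatorname{tr}A)\mathbf I\|=o_p(N\|A\|)$ for symmetric $A$ and an $N\times o(N)$ standard Gaussian matrix $Y$.

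### A.1 Reductions

**The count.** By changing a regular $K$ on an event of vanishing probability, we may assume that $|K/k_N-1|$ is bounded by a deterministic null sequence.

**The factor returns.** Split each regime into blocks $I$ of between $T^{1/3}$ and $2T^{1/3}$ consecutive days, and let $\mu_I$ be the value of $\mu$ on $I$. By (F2) and the Borel–Cantelli lemma, almost surely
$$
\max_I\Big\||I|^{-1}\sum_{t\in I}F_tF_t^\top-\mu_I^2\Big\|\to0. \tag{A.1}
$$
We condition on factor returns that satisfy (A.1) and are all nonzero.

**Three statistics.** For $\Pi=\hat\Sigma^{-1}$, define
$$
A_1=\mathbf 1^\top\Pi\mathbf 1,\qquad A_2=\mathbf 1^\top\Pi^2\mathbf 1,\qquad B=\mu(1)\Lambda_T^\top\Pi\mathbf 1 .
$$
Each column of $\Lambda_{T+1}-\Lambda_T$ is $O(1/T)$ times a column of $\xi_T$, plus independent noise with variance $O(1/T)$ per entry. Hence, when $\|\Pi\|=O_p(1)$,
$$
\sigma^2(\hat\omega,\hat\Sigma)=\frac1{A_1},\qquad \mathrm{VR}^2=\frac{A_2+|B+O_p(1)|^2}{A_1}. \tag{A.2}
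$$

**Loading paths.** Stack the loadings of stock $i$ on days $1,\dots,T$ into $\zeta_i\in\mathbb R^{rT}$. Let $\Gamma$ be the covariance matrix of the Ornstein–Uhlenbeck part. Let $\mathbf B$ map a vector in $\mathbb R^r$ to the corresponding constant path. The second moment matrix of $\zeta_i$ is $\mathbf G=\Gamma+\mathbf B(\Omega+bb^\top)\mathbf B^\top$.

With $a_j=e^{-\kappa_jL/T}$ and $h_j^2=d_j^2/(2\kappa_j)$, the tridiagonal inverse of an AR(1) covariance matrix gives
$$
v^\top\Gamma^{-1}v=\sum_j\Big[\frac{a_j}{h_j^2(1-a_j^2)}\sum_{t<T}(v_{j,t+1}-v_{jt})^2+\sum_tq_{jt}v_{jt}^2\Big]. \tag{A.3}
$$
The $q_{jt}$ are the row sums of $\Gamma^{-1}$. They equal $(1-a_j)/(h_j^2(1+a_j))$ for $1<t<T$, and $1/(h_j^2(1+a_j))$ for $t\in\{1,T\}$. Summing them shows that $V_T:=(\mathbf B^\top\Gamma^{-1}\mathbf B)^{-1}\to V(L)$. Thus $H_T:=1+b^\top(V_T+\Omega)^{-1}b\to H$.

For positive semidefinite $\Omega'$, the Woodbury identity reads
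$$
(\Gamma+\mathbf B\Omega'\mathbf B^\top)^{-1}=\Gamma^{-1}-\Gamma^{-1}\mathbf B\big[V_T-V_T(V_T+\Omega')^{-1}V_T\big]\mathbf B^\top\Gamma^{-1}. \tag{A.4}
$$

**Centering.** Let $\mathbb P$ denote the model of Assumption 2. Let $\mathbb Q$ denote the model in which row $i$ of $\Lambda_0$ has conditional mean $s_ib$, where $s\sim\mathcal N(0,\mathbf I_N)$, and in which $\mathbf 1$ is replaced by $\sqrt N s/|s|$. Under $\mathbb Q$, the $\zeta_i$ are i.i.d. $\mathcal N(0,\mathbf G)$.

**Lemma 10** (Transfer)**.** *Let $E_N$ be events determined by $(\mathbf 1,\Lambda_1,\dots,\Lambda_T,e_1,\dots,e_T)$ and invariant under simultaneous orthogonal transformations of the cross-section. If $\mathbb Q(E_N)\to0$, then $\mathbb P(E_N)\to0$.*

*Proof.* Let $\mathbb P_\tau$ be the original model with $b$ replaced by $\tau b$. Rotating $s$ onto the direction of $\mathbf 1$ gives $\mathbb Q(E_N)=\mathbb E\,\mathbb P_\tau(E_N)$ with $\tau=|s|/\sqrt N$. By (A.4), the Gaussian likelihood ratio satisfies
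$$
\int(d\mathbb P/d\mathbb P_\tau)^2\,d\mathbb P_\tau=\exp\{N(\tau-1)^2(H_T-1)\}.
$$
The Cauchy–Schwarz inequality then gives $\mathbb P(E_N)^2\le C\,\mathbb P_\tau(E_N)$ whenever $|\tau-1|\le N^{-1/2}$. This range of $\tau$ has probability bounded away from zero, so $\mathbb P(E_N)^2\le C\,\mathbb Q(E_N)$. □

Limits in probability and $O_p$ bounds for invariant statistics therefore pass from $\mathbb Q$ to $\mathbb P$. Since $|s|^2/N\to1$, we may use $s$ itself in place of $\mathbf 1$ under $\mathbb Q$.

**Boundary vectors.** Call a sequence $p=(p_1,\dots,p_T)\in\mathbb R^{rT}$ a *boundary vector* if $\max_{1<t<T}|p_t|=O(1/T)$ and $p_1,p_T$ converge to some $p^-,p^+\in\mathbb R^r$. Boundary vectors form a linear space. Put
$$
\langle p,p'\rangle=\sum_jc_j\Big(\frac{p_j^-{p'_j}^-}{\mu_j(0)}+\frac{p_j^+{p'_j}^+}{\mu_j(1)}\Big),\qquad Z_p=(p^\top\zeta_i)_{i\le N}\in\mathbb R^N .
$$
Column $j$ of $\Lambda_T$ is $Z_{p^j}$, where $p^j$ is the unit vector for factor $j$ on day $T$. Under $\mathbb Q$, Gaussian regression and (A.4) give
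$$
s=Z_{p^0}+s^\perp,\qquad p^0=\mathbf G^{-1}\mathbf Bb=H_T^{-1}\,\Gamma^{-1}\mathbf BV_T(V_T+\Omega)^{-1}b. \tag{A.5}
$$
Here $s^\perp\sim\mathcal N(0,\mathbf I_N/H_T)$ is independent of the loadings and the returns.

Write $\phi=(V(L)+\Omega)^{-1}b$. By the formulas for $q_{jt}$, $p^0$ is a boundary vector with $(p^0)^+_j=\phi_j/(H(2+\kappa_jL))$. Since $H'(L)=\sum_jd_j^2\phi_j^2/(2+\kappa_jL)^2$, we obtain
$$
\sum_{j=1}^r\mu_j(1)^2\langle p^j,p^0\rangle^2=\frac{LH'(L)}{H^2}=\frac{\mathcal E}{H}. \tag{A.6}
$$

### A.2 The Spectrum of the Loading Path

Define $\mathbf F:\mathbb R^{rT}\to\mathbb R^T$ by $(\mathbf Fv)_t=F_t^\top v_t$. Let $\lambda_1\ge\dots\ge\lambda_T>0$ and $u_1,\dots,u_T$ be the eigenvalues and orthonormal eigenvectors of $\mathbf F\mathbf G\mathbf F^\top/T$.

Put $\hat p_k=p^\top\mathbf G\mathbf F^\top u_k/\sqrt{T\lambda_k}$. Bessel's inequality gives $\sum_k\hat p_k^2\le p^\top\mathbf Gp$. Let $\rho_p$ be the measure of total mass $p^\top\mathbf Gp$ that puts mass $\hat p_k^2$ at $\lambda_k$ and the rest at zero. By the Woodbury identity,
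$$
\int\frac{\eta}{\eta+\lambda}\,d\rho_p(\lambda)=p^\top\Big(\mathbf G^{-1}+\frac{\mathbf F^\top\mathbf F}{T\eta}\Big)^{-1}p. \tag{A.7}
$$

**Lemma 11** (Weyl law and boundary law)**.** *Let $\eta\to0$ with $\liminf T\eta>0$, and let $p$ be a boundary vector.*

*(i) $\#\{k:\lambda_k>\eta\}\sim W/(\pi\sqrt\eta)$.*

*(ii) $\eta^{-1/2}\int\eta(\eta+\lambda)^{-1}d\rho_p\to\langle p,p\rangle$.*

*(iii) The image $\tilde\rho$ of the measure $\eta^{-1/2}(1+\lambda/\eta)^{-1}d\rho_p(\lambda)$ under $\theta=\lambda/\eta$ converges weakly to $\langle p,p\rangle\,d\theta/(\pi\sqrt\theta(1+\theta))$.*

*(iv) $\sum_{k>n}\lambda_k\le C/n$ for $n\ge r$.*

*Proof.* Define the quadratic forms
$$
D(v)=\sum_j\frac T{c_j^2}\sum_{t<T}(v_{j,t+1}-v_{jt})^2,\qquad M(v)=\frac1T\sum_t|\mu(t/T)v_t|^2,\qquad Q=D+M/\eta .
$$
We first show that, uniformly in $v$,
$$
\big|v^\top\mathbf G^{-1}v-D(v)\big|+\eta^{-1}\big||\mathbf Fv|^2/T-M(v)\big|=o(1)\,Q(v). \tag{A.8}
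$$
By (A.3) and (A.4), $v^\top\mathbf G^{-1}v=(1+o(1))D+O(\max_t|v_t|^2)$. Summation by parts gives $\max_t|v_t|^2\le C(M+\sqrt{MD})\le C\sqrt\eta\,Q$. This handles the first term.

For the second, let $\bar v$ be the average of $v$ on each block. By (A.1), $|\mathbf F\bar v|^2/T=(1+o(1))M(\bar v)$. The Cauchy–Schwarz inequality on each block, together with (A.1), gives
$$
M(v-\bar v)+|\mathbf F(v-\bar v)|^2/T\le CT^{-4/3}D(v).
$$
Since $T^{-4/3}=o(\eta)$, (A.8) follows.

(i) The count is the largest dimension of a subspace on which $|\mathbf Fv|^2/(T\eta)>v^\top\mathbf G^{-1}v$. By (A.8), it lies between the corresponding counts for $M/\eta>(1\pm\delta)D$, for any fixed $\delta>0$ and large $T$.

Deleting the terms of $D$ that link different regimes changes these counts by $O(1)$ and decouples the problem by regime and factor. On a regime of $n$ days, the form $\sum_t(v_{t+1}-v_t)^2$ has eigenvalues $4\sin^2(\pi k/2n)$ for $0\le k<n$. The number below $c_j^2\mu_j^2/(T^2\eta)$ is asymptotic to $(n/T)c_j\mu_j/(\pi\sqrt\eta)$. Sum over regimes and factors, and let $\delta\to0$.

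(ii) By (A.7) and (A.8), it suffices to evaluate $\sup_v\{2p^\top v-Q(v)\}$, which is a squared norm of $p$. The interior entries of $p$ have squared norm $O(\eta)$, because their pairing with $v$ is at most $C\sqrt{M(v)}$. We may therefore drop them. The problem then separates over factors, and we fix $j$.

Choose $w<1/2$ such that $\mu$ is constant on the first and on the last $wT$ days. Let $D_+,M_+,Q_+$ be the forms restricted to the last $wT$ days. Telescope $v_T^2-v_t^2$ and average over those days to get
$$
v_T^2\le CM_++\frac{2c_j}{\mu_j(1)}\sqrt{D_+M_+}\le\Big(\frac{c_j\sqrt\eta}{\mu_j(1)}+C\eta\Big)Q_+ .
$$
This end therefore contributes at most $\sqrt\eta\,\big(c_j(p_j^+)^2/\mu_j(1)+o(1)\big)$ to the supremum. The bound is attained to first order by
$$
v_t=\frac{p_j^+c_j\sqrt\eta}{\mu_j(1)}\exp\Big(-\frac{c_j\mu_j(1)(T-t)}{T\sqrt\eta}\Big),
$$
cut off outside those days. Indeed, its decay length $T\sqrt\eta$ is large compared with one and small compared with $T$. The other end is symmetric and uses disjoint days.

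(iii) Applying (ii) to $t\eta$ gives, for each $t>0$,
$$
\int\frac{1+\theta}{t+\theta}\,d\tilde\rho\ \to\ \frac{\langle p,p\rangle}{\sqrt t}=\langle p,p\rangle\int_0^\infty\frac{d\theta}{\pi\sqrt\theta\,(t+\theta)}.
$$
The integrands on the left are continuous on the compact space $[0,\infty]$ and determine finite measures on it. The claim follows.

(iv) The sum is the smallest value of $\mathbb E|\mathbf F\zeta_i-z|^2/T$ over random vectors $z$ confined to a fixed subspace of dimension $n$. Freeze $\zeta_i$ on each of $\lfloor n/r\rfloor$ nearly equal time intervals. This gives such a $z$, with error at most $(C/n)\,T^{-1}\sum_t|F_t|^2\le C/n$. □

### A.3 The Sample Spectrum

Under $\mathbb Q$, the columns of $\mathbf X$ are i.i.d. $\mathcal N(0,\mathbf F\mathbf G\mathbf F^\top+\mathbf I_T)$. Thus the vectors $y_k=\mathbf X^\top u_k/\sqrt{1+T\lambda_k}$ are i.i.d. $\mathcal N(0,\mathbf I_N)$, and
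$$
S=\sum_{k=1}^T\Big(\lambda_k+\frac1T\Big)y_ky_k^\top. \tag{A.9}
$$

Consider multiplication by $\ell$ on $L^2(\mathsf M)$, plus $\theta+\gamma$ times the projection on constants. Let $\mathsf M_\theta$ be the spectral measure of this operator at the constant function. It is a probability measure with Stieltjes transform $m/(1+(\theta+\gamma)m)$. Define
$$
\mathsf D=\sqrt\gamma\,\mathsf M+\int_0^\infty\frac{\theta}{\theta+\gamma}\,\mathsf M_\theta\,\frac{d\theta}{\pi\sqrt\theta}=\int_0^\infty\frac{\gamma\mathsf M+\theta\mathsf M_\theta}{\theta+\gamma}\,\frac{d\theta}{\pi\sqrt\theta}. \tag{A.10}
$$
The last integrand has Stieltjes transform $m(1+\gamma m)/(1+\gamma m+\theta m)$. Integrating over $\theta$ gives (4).

The function $m$ extends continuously to $(0,\infty)$. An atom of $\mathsf M_\theta$ at a given $\ell>0$ therefore requires $1+(\theta+\gamma)m(\ell)=0$, which holds for at most one $\theta$. In particular, $\mathsf D$ has no atoms in $(0,\infty)$.

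By the equation in (F1), for $\theta>\sqrt\gamma$,
$$
\psi(\theta):=\frac{(1+\theta)(\theta+\gamma)}\theta,\qquad m(\psi(\theta))=-\frac1{\theta+\gamma},\qquad \mathsf M_\theta(\{\psi(\theta)\})=\psi'(\theta)=1-\frac\gamma{\theta^2}. \tag{A.11}
$$
The function $\psi$ increases from $\psi(\sqrt\gamma)=\ell_+$. Above $\ell_+$, the measure $\mathsf M_\theta$ has only this atom if $\theta>\sqrt\gamma$, and has no mass otherwise.

**Lemma 12** (Sample eigenvalues)**.** *The following hold in probability, under both $\mathbb Q$ and $\mathbb P$. In (ii) and (iii), $k\to\infty$ is deterministic and $k=o(N)$.*

*(i) The empirical spectral distribution of $S$ converges to $\mathsf M$.*

*(ii) Let $k/K_*\to x\in[0,\infty]$. If $x=0$, then $\ell_k\sim(K_*/k)^2$. If $x>0$, then $\ell_k\to\psi(x_*^{-2})$.*

*(iii) $N^{-1}\sum_{i>k}\ell_i\to1$.*

*Proof.* By Lemma 10 we may work under $\mathbb Q$. Let $n=\lceil N^{3/4}\rceil$. Lemma 11(i) gives $T\lambda_n\to0$. Let $S_0$ be the part of (A.9) with indices above $n$. It lies between a white Wishart matrix and $1+o(1)$ times that matrix, so (F1) applies to it. Since $S-S_0$ has rank $o(N)$, (i) follows.

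Let $Y=(y_1,\dots,y_n)$ and $\Theta=\mathrm{diag}(\lambda_i+1/T)_{i\le n}$. For $z>\|S_0\|$, the number of eigenvalues of $S$ above $z$ equals the number of eigenvalues of $\Theta^{1/2}Y^\top(z-S_0)^{-1}Y\Theta^{1/2}$ above one. Suppose that $z$ is a constant above $\ell_+$, or that $z\to\infty$. Then (F1) and (F2) give
$$
\big\|Y^\top(z-S_0)^{-1}Y-N|m(z)|\mathbf I_n\big\|=o_p(N|m(z)|).
$$
For any $\delta>0$, the count therefore lies between the two numbers $\#\{i\le n:(N\lambda_i+N/T)|m(z)|>1\pm\delta\}$ with probability tending to one.

By Lemma 11(i) and (A.11), the count is asymptotic to $K_*/\sqrt\theta$ when $z=\psi(\theta)$ with $\theta>\sqrt\gamma$. It is asymptotic to $K_*/\sqrt z$ when $z\to\infty$ with $z=o(N)$. Inverting these counts proves (ii) for $x<\gamma^{-1/4}$. For larger $x$ they give $\ell_k\le\ell_++o_p(1)$, and (i) gives the reverse inequality.

For (iii), the lower bound follows from (i) and $\int\ell\,d\mathsf M=1$. Interlacing gives $\sum_{i>k}\ell_i\le\sum_{i>k}(\lambda_i+1/T)|y_i|^2$. By Lemma 11(iv), the right side is at most $N(1+o_p(1))$. □

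By monotonicity in $k$, parts (ii) and (iii) also hold for regular counts with $k_N=o(N)$.

### A.4 Bilinear Forms

Let $\bar\ell$ be a deterministic scale, and consider two cases.

- If $\bar\ell=1$, put $\mathcal J(f)=\int f\,d\mathsf D$.
- If $\bar\ell\to\infty$ with $\bar\ell=o(N)$, put $\mathcal J(f)=\int_0^\infty f(\theta)\,d\theta/(\pi\sqrt\theta)$.

**Lemma 13** (Filtered bilinear forms)**.** *Under $\mathbb Q$, for every filter $f$ and all boundary vectors $p,p'$,*
$$
(N\bar\ell)^{-1/2}\,Z_p^\top f(S/\bar\ell)\,Z_{p'}\xrightarrow{p}\langle p,p'\rangle\,\mathcal J(f).
$$

*Proof.* By polarization we may take $p'=p$. Put $\eta=\bar\ell/N$, $\theta_k=\lambda_k/\eta$ and $\Pi=f(S/\bar\ell)$, so that $\sqrt{N\bar\ell}=N\sqrt\eta$. Gaussian regression gives $Z_p=\sum_{k=0}^T\alpha_ky_k$, where $y_0$ is a further independent standard Gaussian vector and
$$
\alpha_k^2=\hat p_k^2\,\frac{\theta_k}{\theta_k+1/(T\eta)}\quad(k\ge1),\qquad \alpha_0^2=\int\frac{d\rho_p(\lambda)}{1+T\lambda}.
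$$
With $g_k=y_k^\top\Pi y_k/N$, split the form as
$$
Z_p^\top\Pi Z_p=U+U',\qquad U=N\sum_{k\ge0}\alpha_k^2g_k,\qquad U'=\sum_{i\ne k}\alpha_i\alpha_k\,y_i^\top\Pi y_k .
$$

*Step 1: a uniform bound.* We have $g_k\le C|y_k|^2/N$. For $k\ge1$, the inequality $S\ge\lambda_ky_ky_k^\top$ also gives
$$
g_k\le C\bar\ell\,y_k^\top(\bar\ell+S)^{-1}y_k/N\le C/\theta_k .
$$
Hence the variables $(1+\theta_k)g_k$, $k\ge1$, are uniformly integrable.

*Step 2: individual terms.* Take any deterministic indices $k$ with $\theta_k\to\theta\in(0,\infty)$. Let $S^{(k)}$ be (A.9) without its $k$th term. For $t>0$, the Sherman–Morrison formula gives
$$
\frac{y_k^\top(S/\bar\ell+t)^{-1}y_k}{N}=\frac{\beta}{1+(\theta_k+1/(T\eta))\beta},\qquad \beta=\frac{y_k^\top(S^{(k)}/\bar\ell+t)^{-1}y_k}N .
$$
By (F2) and Lemma 12(i), $\beta\to m(-t)$ if $\bar\ell=1$, and $\beta\to1/t$ if $\bar\ell\to\infty$. The spectral measure of $S/\bar\ell$ at $y_k/\sqrt N$ thus converges weakly in probability to $\mathsf M_\theta$ in the first case and to the point mass at $\theta$ in the second.

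The limit charges the discontinuity of $f$ for at most one $\theta$. For every other $\theta$, $g_k$ converges in $L^1$ to $\varphi(\theta)$, where $\varphi(\theta)=\int f\,d\mathsf M_\theta$ or $\varphi(\theta)=f(\theta)$, respectively. Moreover, $\varphi$ is continuous at such $\theta$. Because the indices were arbitrary, $\mathbb E|g_k-\varphi(\theta_k)|\to0$ uniformly for $\theta_k$ in any compact subset of $(0,\infty)$ that avoids the exceptional value.

*Step 3: the diagonal sum.* The measure $\tilde\rho$ of Lemma 11(iii) has a finite, atomless limit. By Step 1, the terms outside a suitable compact set of this kind contribute arbitrarily little in $L^1$ to $\eta^{-1/2}\sum_{k\ge1}\alpha_k^2g_k$. By Step 2, this sum converges in probability to
$$
\langle p,p\rangle\int_0^\infty\frac{\theta\,\varphi(\theta)}{\theta+\gamma}\frac{d\theta}{\pi\sqrt\theta}\quad\text{if }\bar\ell=1,\qquad\langle p,p\rangle\int_0^\infty\varphi(\theta)\frac{d\theta}{\pi\sqrt\theta}\quad\text{if }\bar\ell\to\infty .
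$$
Lemma 11(ii), applied at $1/T$, gives $\alpha_0^2=T^{-1/2}(\langle p,p\rangle+o(1))$. So $\eta^{-1/2}\alpha_0^2g_0$ tends to $\langle p,p\rangle\sqrt\gamma\int f\,d\mathsf M$ in the first case and to zero in the second. By (A.10), $U/\sqrt{N\bar\ell}\to\langle p,p\rangle\mathcal J(f)$.

*Step 4: the off-diagonal sum.* Multiplying the $y_k$ by independent random signs preserves their joint law, and leaves $S$ and $U$ unchanged. Averaged over these signs, $U'^2$ is at most
$$
4\sum_{i\ge0}\alpha_i^2\,y_i^\top\Pi\Big(\sum_{k\ge1}\alpha_k^2y_ky_k^\top\Big)\Pi y_i. \tag{A.12}
$$
Let $\delta_N$ be the largest atom of $\tilde\rho$. By Lemma 11(iii), $\delta_N\to0$. By definition, $\alpha_k^2\le\hat p_k^2\le\delta_N\eta^{-1/2}(\eta+\lambda_k)$ for $k\ge1$. With probability tending to one, $\|\sum_{k\ge1}y_ky_k^\top\|\le CN$, and then
$$
\sum_{k\ge1}\alpha_k^2y_ky_k^\top\le C\delta_N\eta^{-1/2}(\bar\ell+S).
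$$
Since $f$ is a filter, $\Pi(\bar\ell+S)\Pi\le C\bar\ell\,\Pi$. Thus (A.12) is at most $C\delta_N\sqrt{N\bar\ell}\;U=o_p(N\bar\ell)$. The conditional Chebyshev inequality gives $U'=o_p(\sqrt{N\bar\ell})$. □

**Lemma 14** (Limits of the three statistics)**.** *Let $\Pi=f_N(S/\bar\ell)$, where the function $f_N$ is determined by $\mathbf X\mathbf X^\top$, and let $\mathcal J_0$ be a constant. Suppose that for each $\delta>0$ there are filters $f^\pm$ with $|\mathcal J(f^\pm)-\mathcal J_0|<\delta$ and $\mathbb Q(f^-\le f_N\le f^+)\to1$. Then, under $\mathbb P$,*
$$
A_i=\frac{\operatorname{tr}\Pi^i}{H}+o_p(N)\quad(i=1,2),\qquad\frac{|B|^2}{N\bar\ell}\xrightarrow{p}\frac{\mathcal E\mathcal J_0^2}H,\qquad\Lambda_T^\top\Pi\Lambda_T=O_p(\sqrt{N\bar\ell}).
$$

*Proof.* Work under $\mathbb Q$. Quadratic forms are monotone in the filter, so Lemma 13 holds for $\Pi$ with limit $\langle p,p\rangle\mathcal J_0$ when $p'=p$. By polarization it holds for all $p,p'$. This gives the last claim.

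With probability tending to one, $\Pi^2\le C\Pi$, so $|\Pi Z_p|^2=O_p(\sqrt{N\bar\ell})=o_p(N)$. The vector $s^\perp$ in (A.5) is independent of $\Pi$ and of every $Z_p$. Hence (F2) gives $s^\top\Pi^is=\operatorname{tr}\Pi^i/H+o_p(N)$. Independence also gives $Z_{p^j}^\top\Pi s^\perp=O_p((N\bar\ell)^{1/4})$, and so
$$
(N\bar\ell)^{-1/2}Z_{p^j}^\top\Pi s\xrightarrow{p}\langle p^j,p^0\rangle\mathcal J_0 .
$$
Now apply (A.6), and transfer to $\mathbb P$ by Lemma 10. □

### A.5 Proofs of the Main Results

*Proof of Theorem 3.* Apply Lemma 14 with $\bar\ell=1$ and $f^\pm=f$. Lemma 12(i) gives $N^{-1}\operatorname{tr}\Pi^i\to\int f^i\,d\mathsf M$. Substitute in (A.2). □

*Proof of Corollary 4.* Let $f(\ell)=1/\max\{\ell,\ell_-/2\}$. By (A.9), (F1) and Lemma 10, $S^{-1}=f(S)$ with probability tending to one. Both $\mathsf M$ and $\mathsf D$ are supported in $[\ell_-,\infty)$. The equation for $m$ gives $m(0)=(1-\gamma)^{-1}$ and $m'(0)=(1-\gamma)^{-3}$. Letting $t\to0$ in (4) gives $\int\ell^{-1}d\mathsf D=(1-\gamma)^{-1}$. Substitute in (5). □

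*Proof of Theorem 5.* Passing to subsequences, assume that $k_N/K_*\to x\in[0,\infty]$. The positive eigenvalues of $S$ are almost surely simple. Hence $\Pi=\hat\Sigma_K^{-1}$ is obtained by applying to $S$ the function
$$
\ell\mapsto1/\big(\hat\nu^2+\ell\,1_{\{\ell>\ell_{K+1}\}}\big).
$$
Lemma 12(iii) gives $\hat\nu^2\to1$. Since $K=o(N)$, it follows that $N^{-1}\operatorname{tr}\Pi^i\to1$ for $i=1,2$.

Suppose that $x=0$, and take $\bar\ell=(K_*/k_N)^2$. Lemma 12(ii) gives $\ell_{K+1}\sim\bar\ell$. The hypothesis of Lemma 14 holds with $\mathcal J_0=2/\pi$, using, for small $\delta$,
$$
f^-=(1-\delta)1_{[0,1-\delta]},\qquad f^+(\theta)=(1+\delta)1_{[0,1+\delta]}(\theta)+\frac{\delta}{1+\theta}.
$$
Then (A.2) gives $A_1\sim N/H$ and $\mathrm{VR}^2\sim4\mathcal E\bar\ell/\pi^2$. This is (7), because $J_\gamma(x)\sim2/(\pi x)$ near zero.

Suppose that $x>0$, and take $\bar\ell=1$. Now $\ell_{K+1}\to\ell_0=\psi(x_*^{-2})$. Use the filters
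$$
f^\pm(\ell)=\frac{1\pm\delta}{v+\ell\,1_{\{\ell>\ell_0\pm\delta\}}} \tag{A.13}
$$
with $v=1$, and let $f$ be the same function with $\delta=0$. Since $\mathsf D$ has no atom at $\ell_0$, Lemma 14 applies with $\mathcal J_0=\int f\,d\mathsf D$. It gives $A_1\sim N/H$ and $\mathrm{VR}^2\to1+\mathcal E\mathcal J_0^2$.

It remains to compute $\mathcal J_0$. By (A.11), the integral of $f$ against $(\gamma\mathsf M+\theta\mathsf M_\theta)/(\theta+\gamma)$ equals one for $\theta<x_*^{-2}$. For $\theta>x_*^{-2}$ it equals
$$
1-\frac{\theta^2-\gamma}{\theta(\theta+\gamma)}\cdot\frac{\psi(\theta)}{1+\psi(\theta)}=\frac{(1+\gamma)\theta^2+2\gamma\theta+\gamma}{\theta\,\big(\theta^2+(2+\gamma)\theta+\gamma\big)}. \tag{A.14}
$$
Substituting $\theta=u^{-2}$ in (A.10) gives $\mathcal J_0=J_\gamma(x)$. The expression (A.14) is below one for $\theta>\sqrt\gamma$, which also proves the strict decrease stated after (6). □

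*Proof of Theorem 6.* Pass to a subsequence along which $k_N/K_*$ converges in $[0,\infty]$ and $k_N/N$ converges. If $k_N/K_*\to0$, Theorem 5 gives $\mathrm{VR}\to\infty$.

Otherwise, Lemma 12 gives $\ell_{K+1}\to\ell_0\in(0,\infty)$ and $\hat\nu^2\to v=\int_{[0,\ell_0]}\ell\,d\mathsf M\in(0,1]$. When $k_N/N$ has a positive limit, $\ell_0$ is the corresponding upper quantile of $\mathsf M$. Lemma 14 with the filters (A.13) shows that (5) holds for $f(\ell)=1/(v+\ell\,1_{\{\ell>\ell_0\}})$.

Since $\int f^{-1}d\mathsf M=1$, Jensen's inequality gives $\alpha:=\int f\,d\mathsf M\ge1$ and $\int f^2d\mathsf M\ge\alpha^2$. It also gives $m_1:=m(-1)\in[1/2,1]$. The measure $\mathsf D-\sqrt\gamma\,\mathsf M$ is positive by (A.10), and $f\ge1/(1+\ell)$. Thus (4) yields
$$
\int f\,d\mathsf D\ge\sqrt\gamma\,\alpha+\Delta,\qquad\Delta=\sqrt{m_1(1+\gamma m_1)}-\sqrt\gamma\,m_1 .
$$
Here $\Delta^2+2\sqrt\gamma\,m_1\Delta=m_1$, so $0<\Delta\le1$. The limit in (5) is at least $\alpha+\mathcal E(\sqrt\gamma\,\alpha+\Delta)^2/\alpha$. This expression is increasing for $\alpha\ge1$, because $\mathcal E\Delta^2<1$. The limit is therefore at least
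$$
1+\mathcal E\big(\gamma+2\sqrt\gamma\,\Delta+\Delta^2\big)\ \ge\ 1+\mathcal E(\gamma+m_1)\ \ge\ 1+\mathcal E\big(\gamma+\tfrac12\big).
$$

For sharpness, take $x_*=\gamma^{-1/4}$ in (6). As $\gamma\to0$, dominated convergence gives $J_\gamma(\infty)\to\frac2\pi\int_0^\infty(1+2u^2)^{-1}du=1/\sqrt2$. As $\gamma\to\infty$, the integrand is $(1+o(1))\gamma/(1+\gamma u^2)$ uniformly on its range, so $J_\gamma(\infty)\sim\sqrt\gamma$. □

*Proof of Theorem 7.* Raising $k-1$ to $k$ lowers the criterion exactly when $\ell_k>\tilde\nu^2\mathcal L$. Thus $\hat K$ counts such eigenvalues, up to the cap $\sqrt N$. Apply Lemma 12(ii) to the integer parts of $(1\pm\delta)K_*/\sqrt{\mathcal L}$. This shows that the cap does not bind and that $\hat K\sim K_*/\sqrt{\mathcal L}$. So $\hat K$ is regular, and Theorem 5 with $x=0$ gives (8). □

*Proof of Proposition 9.* Write $k=k_N$ and $\bar\ell=(K_*/k)^2$, and let
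$$
R=(\mathbf I_N-P)S_w(\mathbf I_N-P),\qquad\hat\nu_w^2=\operatorname{tr}R/N,\qquad\tilde\Sigma=PS_wP+\hat\nu_w^2\mathbf I_N .
$$
The condition on the weights gives $S/C\le S_w\le CS$. The proof of Theorem 5 shows that $|B|$ has exact order $N/k$ for $\hat\Sigma_K$. By (A.2), it suffices to show that replacing $\hat\Sigma_K$ by $\hat\Sigma_K^w$ changes $A_1,A_2$ by $o_p(N)$ and $B$ by $o_p(N/k)$.

*Step 1: $\hat\nu_w^2\to1$.* Write $\mathbf X=\mathbf C+\mathbf e$ for the common and idiosyncratic parts. We have $\|\mathbf eP\|_F^2\le K\|\mathbf e\|^2=o_p(NT)$. Next,
$$
\|\mathbf C(\mathbf I_N-P)\|^2\le2T\ell_{K+1}+2\|\mathbf e\|^2=O_p(NT/k^2).
$$
By Lemma 11(iv), the squared singular values of $\mathbf C$ beyond the $k$th sum to $O_p(NT/k)$. Hence $\|\mathbf C(\mathbf I_N-P)\|_F^2=O_p(NT/k)$. It follows that $\|\mathbf X(\mathbf I_N-P)-\mathbf e\|_F^2=o_p(NT)$, and so $\hat\nu_w^2=N^{-1}\sum_tw_t|e_t|^2+o_p(1)\to1$.

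*Step 2: the diagonal is nearly constant.* We have $\|R\|_F^2\le\|R\|\operatorname{tr}R=O_p(N^2/k^2)$. Under $\mathbb P$, the law of $R$ is invariant under orthogonal transformations that fix $\mathbf 1$. So the pair $(R_{ii}-\hat\nu_w^2,\|R\|_F)$ has the law of $(z^\top Rz-\hat\nu_w^2,\|R\|_F)$. Here $z=\mathbf 1/N+\sqrt{1-1/N}\,u$, and $u$ is independent of $R$ and uniform on the unit sphere orthogonal to $\mathbf 1$.

Write $u$ as a normalized Gaussian vector. Then (F2) and the Gaussian tail bound give $|z^\top Rz-\hat\nu_w^2|\le C\|R\|_F\ln N/N$, except with probability $O(N^{-2})$. A union bound over $i$ yields
$$
\|\hat\Sigma_K^w-\tilde\Sigma\|=O_p(\ln N/k).
$$

*Step 3: from $\hat\Sigma_K$ to $\tilde\Sigma$.* Each of $\hat\Sigma_K^{-1}$ and $\tilde\Sigma^{-1}$ equals $(1+o_p(1))(\mathbf I_N-P)$, with a scalar factor, plus a positive semidefinite matrix. Since $\ell_K\sim\bar\ell$, that matrix is at most $CP(\bar\ell+S)^{-1}$ with probability tending to one. In particular, $\|\tilde\Sigma^{-1}-\hat\Sigma_K^{-1}\|\to0$.

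Under $\mathbb Q$, Lemma 13 with $f(\theta)=1/(1+\theta)$ gives $Z_p^\top(\bar\ell+S)^{-1}Z_p=O_p(k)$ for each boundary vector $p$. Also $|Ps^\perp|^2=O_p(k)$. By (A.5) and Lemma 10, the quadratic form of $P(\bar\ell+S)^{-1}$ is $O_p(k)$ under $\mathbb P$, both at $\mathbf 1$ and at each column of $\Lambda_T$.

By the Cauchy–Schwarz inequality, the positive semidefinite terms contribute $O_p(k)=o_p(N/k)$ to $B$. So $B$ changes by $o_p(N/k)$. Together with Lemma 14, the same bounds give $\Lambda_T^\top\tilde\Sigma^{-1}\Lambda_T=O_p(N/k)$.

*Step 4: from $\tilde\Sigma$ to $\hat\Sigma_K^w$.* Since $\tilde\Sigma\ge\hat\nu_w^2\mathbf I_N$, Step 2 gives
$$
\big\|\tilde\Sigma^{1/2}\big((\hat\Sigma_K^w)^{-1}-\tilde\Sigma^{-1}\big)\tilde\Sigma^{1/2}\big\|=O_p(\ln N/k).
$$
Thus $B$ changes by $O_p(\ln N/k)\cdot(N/k)^{1/2}N^{1/2}$. This is $o_p(N/k)$ because $k\gg(\ln N)^2$. Finally, $\|(\hat\Sigma_K^w)^{-1}-\hat\Sigma_K^{-1}\|\to0$, so $A_1$ and $A_2$ change by $o_p(N)$.

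This proves (7) for $\hat\Sigma_K^w$. By Theorem 7, $\hat K$ is regular and of order $\sqrt{N/\ln N}$, so (8) follows as well. □
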